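# A Short Proof of Linear Convergence for Poisson Total Variation Denoising with Iterated Conditional Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson TV-ICE algorithm of Abergel, Louchet, Moisan and Zeng restores a photon-count image by repeatedly replacing each pixel with its conditional posterior mean. We give a short, self-contained proof of its linear convergence, for every nonnegative observed image and every positive regularization parameter. One change of variable provides a stable box, and one integration by parts shows that the recursion is a contraction on that box. The box and the contraction constant are explicit, and zero counts need no separate treatment.

**Keywords:** Poisson noise; total variation; conditional posterior mean; contraction; linear convergence.

## 1 Introduction

Total variation (TV) denoising, introduced by Rudin, Osher and Fatemi [1], preserves edges but tends to break smooth regions into flat pieces. Louchet and Moisan showed that this staircasing disappears when the mode of the Bayesian posterior is replaced with its mean [2]. They later proposed a cheaper scheme, TV-ICE, which iterates one-pixel conditional means [3]. Abergel, Louchet, Moisan and Zeng [4] carried this scheme from Gaussian to Poisson noise. Their main theorem states that the iterates, started from zero, converge linearly.

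The argument of [4] uses four lemmas: a covariance inequality with its strict version, the monotonicity of the recursion operator, its strict nonexpansiveness, and the existence of a stable set. The last one rests on a limit whose proof is omitted. The rate is then drawn from compactness, a step that needs further justification (see Section 3.1). We know of no other proof, although we were unable to consult Abergel's thesis [5].

Here we obtain the theorem from two direct computations. From [4] we keep the use of Banach's theorem on a box in the $\ell^\infty$ norm, and the observation that the partial derivatives of a conditional mean are nonnegative covariances, which we reprove. Bounding the total influence of the neighbors by a constant less than one is the principle behind Dobrushin's criterion [6]. Integrating by parts against a chosen test function is the basic device of Stein's method, which Ley, Reinert and Swan [7] used to measure the effect of a prior on a posterior, in the Poisson model among others. What shortens the proof is the particular choice of the change of variable in Lemma 1 and of the test function in Lemma 2.

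Section 2 recalls the model and contains the whole proof. Section 3 compares it with the original one and comments on the constant, and Section 4 concludes.

## 2 The Poisson TV-ICE model

### 2.1 Definition

Let $\Omega$ be a finite rectangle of $\mathbb Z^2$ and let $\lambda>0$. We write $\mathcal N_x$ for the list of the four neighbors of $x\in\Omega$, mirrored at the boundary, and $u(\mathcal N_x)$ for the four corresponding values of an image $u$. For $p\ge0$ and $a\in\mathbb R^4$, consider the probability density on $(0,\infty)$ and its mean

$$
\rho(s)\propto s^p\,e^{-s-\lambda\sum_{i=1}^4|s-a_i|},
\qquad
f_p(a)=\int_0^\infty s\,\rho(s)\,ds .
\tag{1}
$$

**Definition 1 (Poisson TV-ICE [4]).** *Given an observed image $v\in\mathbb R_+^\Omega$, the recursion is*

$$
u^{n+1}=F(u^n),\qquad\text{where}\quad F(u)(x)=f_{v(x)}\big(u(\mathcal N_x)\big).
\tag{2}
$$

The theorem in [4] is printed with $v\in\mathbb R^\Omega$, but $v$ is a photon count there and the proof is written for $v(x)\in\mathbb N$. Some restriction is necessary, since (1) is undefined for $p\le-1$. We allow all nonnegative real values.

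### 2.2 Convergence

**Theorem 1.** *Let $\lambda>0$ and $v\in\mathbb R_+^\Omega$. Then $F$ has a unique fixed point $\hat u_{\mathrm{ICE}}$ in $\mathbb R_+^\Omega$. For every $u^0\in\mathbb R_+^\Omega$, and in particular for $u^0=0$, the sequence (2) converges linearly to it:*

$$
\|u^{n+1}-\hat u_{\mathrm{ICE}}\|_\infty\le\big(1-e^{-8\lambda M}\big)\,\|u^{n}-\hat u_{\mathrm{ICE}}\|_\infty
\qquad(n\ge0),
$$

*where $M=\max\big(\|u^0\|_\infty,\ \|v\|_\infty+\tfrac32\big)$.*

The proof rests on two properties of $f_p$.

**Lemma 1.** *If $p\ge 0$, $M\ge p+\frac32$ and $a\in[0,M]^4$, then $0\le f_p(a)\le M$.*

*Proof.* The lower bound is clear. Substituting $s=Mt$ for $s>M$ and $s=M/t$ for $s<M$ gives

$$
f_p(a)-M=\int_0^\infty(s-M)\rho(s)\,ds
=M^2\int_1^\infty(t-1)\Big[\rho(Mt)-t^{-3}\rho(M/t)\Big]\,dt .
$$

Let $t>1$. The midpoint of $M/t$ and $Mt$ is at least $M$, hence at least $a_i$, so $|Mt-a_i|\ge|M/t-a_i|$. Since $t-1/t=2\sinh(\log t)\ge2\log t$, we get

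$$
\frac{\rho(Mt)}{\rho(M/t)}\le t^{2p}e^{-M(t-1/t)}\le t^{2p-2M}\le t^{-3}.
$$

The bracket is therefore nonpositive. ∎

**Lemma 2.** *For $p\ge0$, the function $f_p$ is $\mathcal C^1$, and for all $M>0$ and $a\in[0,M]^4$,*

$$
\sum_{i=1}^4\Big|\frac{\partial f_p}{\partial a_i}(a)\Big|\le1-e^{-8\lambda M}.
$$

*Proof.* Let $S$ have density $\rho$ and mean $m=f_p(a)$. For every bounded nondecreasing function $k$,

$$
\operatorname{cov}(S,k(S))=\mathbb E\big[(S-m)(k(S)-k(m))\big]\ge0 .
\tag{3}
$$

Using $|s-a_i|=s+a_i-2\min(s,a_i)$, write

$$
\rho(s)=\frac1Z\,s^pe^{-\mu s+H(s)},\qquad
\mu=1+4\lambda,\qquad
H(s)=2\lambda\sum_{i=1}^4\min(s,a_i),
$$

where $Z$ is the normalizing constant. As a function of $a_i$, $H(s)$ is $2\lambda$-Lipschitz, with derivative $2\lambda\mathbb 1_{s>a_i}$ when $a_i\ne s$. By dominated convergence and the quotient rule, $f_p$ has the continuous partial derivatives $2\lambda\operatorname{cov}(S,\mathbb 1_{S>a_i})$. These are nonnegative by (3). Since $2\lambda\sum_i\mathbb 1_{s>a_i}=8\lambda-H'(s)$ almost everywhere,

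$$
\sum_{i=1}^4\Big|\frac{\partial f_p}{\partial a_i}(a)\Big|=-\operatorname{cov}(S,H'(S)).
\tag{4}
$$

Now set $\varphi=1-e^{-H}$. From $\varphi'=(1-\varphi)H'$ and $\rho'=(p/s-\mu+H')\rho$, we obtain

$$
(\varphi\rho)'=(H'-k)\rho,\qquad\text{where}\quad k(s)=\mu\,\varphi(s)-p\,\frac{\varphi(s)}s .
\tag{5}
$$

The functions $H$ and $h\mapsto1-e^{-h}$ are concave, nondecreasing and zero at $0$, so the same holds for $\varphi$. Hence $\varphi(s)/s$ is nonincreasing and $k$ is nondecreasing. Moreover $k$ is bounded, because $0\le\varphi(s)\le\min(1,8\lambda s)$.

Multiply (5) by $m-s$ and integrate by parts over $(0,\infty)$. There are no boundary terms, since $\varphi\rho$ is continuous and piecewise $\mathcal C^1$, vanishes at $0$ and decays exponentially. This yields

$$
\mathbb E[\varphi(S)]=-\operatorname{cov}(S,H'(S))+\operatorname{cov}(S,k(S)).
$$

The last term is nonnegative by (3). So the sum (4) is at most $\mathbb E[\varphi(S)]$, which is at most $1-e^{-8\lambda M}$ because $H\le8\lambda M$. ∎

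*Proof (of Theorem 1).* Take any $M\ge\|v\|_\infty+\frac32$. By Lemma 1, $F$ maps the closed box $[0,M]^\Omega$ into itself. By Lemma 2 and the mean value theorem, any two images $u,w$ in this box satisfy

$$
\|F(u)-F(w)\|_\infty\le\big(1-e^{-8\lambda M}\big)\|u-w\|_\infty .
\tag{6}
$$

By Banach's theorem, a contraction of a nonempty complete metric space has exactly one fixed point, so $F$ has exactly one in each such box. The boxes are nested and cover $\mathbb R_+^\Omega$, so this point $\hat u_{\mathrm{ICE}}$ is independent of $M$ and unique in $\mathbb R_+^\Omega$. For the value of $M$ in the statement, all the $u^n$ lie in the box, and (6) with $u=u^n$ and $w=\hat u_{\mathrm{ICE}}$ is the claimed inequality. ∎

### 2.3 No staircasing

For completeness, we also recover the second theorem of [4].

**Theorem 2 ([4]).** *Under the assumptions of Theorem 1, let $x,y\in\Omega$. If $\hat u_{\mathrm{ICE}}$ takes a single value $c$ on $\mathcal N_x\cup\mathcal N_y\cup\{x,y\}$, then $v(x)=v(y)$.*

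*Proof.* Otherwise we may assume $\delta=v(y)-v(x)>0$. Let $\rho$ be the density (1) for $p=v(x)$ and $a=(c,c,c,c)$. The fixed-point equations at $x$ and $y$ read $\int(s-c)\rho(s)\,ds=0$ and $\int(s-c)s^\delta\rho(s)\,ds=0$. Hence

$$
\int_0^\infty(s-c)(s^\delta-c^\delta)\rho(s)\,ds=0,
$$

which is impossible because the integrand is positive for $s\neq c$. ∎

## 3 Discussion

Nothing in this section is needed for the proofs above.

### 3.1 Comparison with the original proof

**The stable box.** In [4], the box is obtained from the monotonicity of $F$, the decrease of $c\mapsto f_p(c,c,c,c)-c$, and the sign of the limit of this function at infinity, which is stated without proof. Lemma 1 replaces these three facts with one pointwise comparison of densities. It also gives the bound $\hat u_{\mathrm{ICE}}\le\|v\|_\infty+\frac32$, whatever the value of $\lambda$.

**The contraction.** In [4], monotonicity and a study of the translates $f_p(a+c)-c$ lead to $\|F(u)-F(w)\|_\infty<\|u-w\|_\infty$ for $u\ne w$. A uniform constant is then inferred from compactness. That inference fails in general: the sine function is strictly nonexpansive on $[0,1]$, yet its iterates from $1$ do not converge linearly.

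The argument can be repaired by applying compactness to the derivatives instead. One must then treat $p=0$ separately, because $\log(s^pe^{-s})$ is no longer strictly concave and strictness comes from a boundary term at $s=0$.

The test function $\varphi$ makes these steps unnecessary. It vanishes at $0$, so all $p\ge0$ are handled together. It stays below $1-e^{-8\lambda M}$, so neither a strict covariance inequality nor a compactness argument is required.

### 3.2 Size of the constant

The constant in (6) is very close to $1$ when $\lambda M$ is large. For a bound valid on the whole box, this cannot be avoided in general. Suppose that $v$ vanishes at some pixel, and take $p=0$ and $a=(M,M,M,M)$. Integrating $(m-s)\rho'(s)$ by parts shows that the sum (4) equals $1-m/Z$. Here $m\le M$ by Lemma 1, and

$$
Z\ge\int_M^\infty e^{-\mu s+8\lambda M}\,ds=\frac{e^{(4\lambda-1)M}}{\mu}.
$$

Testing $F$ on constant images close to $M$, we see that its Lipschitz constant on $[0,M]^\Omega$ is at least $1-\mu Me^{-(4\lambda-1)M}$. For $\lambda>1/4$, this also tends to $1$ exponentially fast in $M$. The convergence near $\hat u_{\mathrm{ICE}}$ may nevertheless be much faster than (6) guarantees.

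## 4 Conclusion

For nonnegative data, the linear convergence of Poisson TV-ICE follows from a change of variable, an integration by parts and Banach's theorem. The proof covers every nonnegative initialization and gives an explicit rate that does not depend on the number of pixels. It applies equally to neighborhoods of $d$ pixels, with $4\lambda$ and $8\lambda$ replaced by $d\lambda$ and $2d\lambda$.
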